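# A note on the order of the observations in wavelet deconvolution from mixtures under quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $Y_v=X_v+\epsilon_v$, where the density of $X_v$ is a mixture of unknown densities with known weights that vary with $v$. The $Y_v$ are pairwise positive quadrant dependent, with covariances bounded by a given nonincreasing function of the lag. We ask how the accuracy with which a component can be estimated depends on the order in which the weights occur. For Besov balls on the line and ordinary smooth noise with a regular Fourier transform, we determine the minimax mean integrated squared error up to constants, for every sample size, every array of weights and every such covariance bound. It is given by a minimum energy problem and is attained by a linear wavelet estimator. On average, a uniformly random order is optimal up to a constant. Some weights allow a polynomial rate in random order, but no uniformly consistent estimator in decreasing order.

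**Keywords** Density deconvolution · Mixture · Quadrant dependence · Minimax risk · Capacity · Randomization · Wavelets.

**Mathematics Subject Classification** 62G07, 62G20, 62K05.

## 1 Motivations

Our observations are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\}.\tag{1}$$
Each $\epsilon_v$ has a known density $g$ and is independent of $X_v$, whose density is
$$h_v=\sum_{d=1}^m w_d(v)f_d .$$
The weights $w_d(v)$ are known, the densities $f_d$ are not, and the target is one component $f_q$. The only restriction on the joint law across different $v$ is that the $Y_v$ are pairwise positive quadrant dependent (PPQD), with covariances bounded by a function of the lag.

We first recall some related work. For independent data, deconvolution with $m=1$ is studied in Fan (1991) and Pensky and Vidakovic (1999), mixtures without noise in Maiboroda (1996) and Pokhyl'ko (2005), and the two together in Chesneau (2010a). For $m=1$ and dependent data, see Comte et al. (2008) and Kulik (2008), and, under association, Masry (2003) and Thuy and Phuong (2023).

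The closest work is Chesneau (2010b), which introduced the PPQD version of (1). For compactly supported components of smoothness $s$, noise of order $\delta$, and covariances $b_{|v-\ell|}$ with $\sum_{u<n}b_u=O(n^\theta)$, it bounds the mean integrated squared error (MISE) by a multiple of
$$(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+4)}.\tag{2}$$
Here $\rho_n/n$ is the squared norm of the least squares coefficients by which Maiboroda (1996) isolates $f_q$. No lower bound is given there.

The number $\rho_n$ does not change when the weights are permuted, whereas the dependence is tied to the lag. Think of specimens of known composition that are measured one after another. Does the order of the measurements matter? Which order is best, and are least squares coefficients still appropriate? Such questions are classical for regression with correlated errors (Bickel and Herzberg 1979, Dette et al. 2013), and minimax arguments for randomization appear in Wu (1981). To our knowledge, they have not been raised for (1).

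We answer them by finding the order of magnitude of the minimax MISE for arbitrary weights, under the assumptions of Sections 2 and 3. The main difficulty is the lower bound, which requires a least favourable PPQD law for each array of weights. We build it from a hierarchy of slightly biased knock-out tournaments.

Sections 2 and 3 fix the framework. Section 4 defines the estimator, Section 5 states the results, and Section 6 proves them.

## 2 Assumptions and notations

**Assumptions on the weights.** The vectors $w(v)=(w_1(v),\dots,w_m(v))$ have nonnegative entries with sum one. No rank condition is imposed. For $a\in\mathbb R^n$, put $Wa=\sum_v a(v)w(v)$. We write $e_q$ for the $q$-th basis vector of $\mathbb R^m$ and $|\cdot|$ for the Euclidean norm. The *least squares coefficients* are the solution of $Wa=e_q$ with the smallest $\|a\|_2$, when a solution exists.

**Assumptions on $Y_1,\dots,Y_n$.** Fix $C_0>0$ and numbers $1=b_0\ge b_1\ge\dots\ge b_{n-1}\ge0$. The $Y_v$ have finite variances and, for $v\neq\ell$ and all real $x,y$,
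$$H_{v,\ell}(x,y):=\operatorname{Cov}(\mathbf 1_{Y_v\le x},\mathbf 1_{Y_\ell\le y})\ge0,\qquad \operatorname{Cov}(Y_v,Y_\ell)\le C_0b_{|v-\ell|}.\tag{3}$$
The first condition is the PPQD property. Hoeffding's identity states that $\operatorname{Cov}(Y_v,Y_\ell)=\iint H_{v,\ell}$; see Lehmann (1966).

**Assumptions on $g$.** Let $\mathcal Fh(t)=\int h(y)e^{-ity}dy$ and $G=\mathcal Fg$. For some $\delta\ge1$ and $c_*>0$,
$$|G(t)|\ge c_*(1+|t|)^{-\delta},\qquad t\in\mathbb R.\tag{4}$$
For the lower bounds we also require that $G\in\mathcal C^4$ and
$$|G^{(l)}(t)|\le C_*(1+|t|)^{-\delta-l},\qquad l=0,\dots,4.\tag{5}$$
The Laplace laws ($\delta=2$) and the gamma laws with shape $\delta$ satisfy both conditions.

**Energies.** Put $\Phi(x)=\min(x,x^3)$ and, for integers $j\ge0$,
$$K_j(u)=\Phi(2^jb_u^{1/3}),\qquad \overline K_j=\frac1n\sum_{u=0}^{n-1}K_j(u).$$
For $a\in\mathbb R^n$, define
$$\mathcal E_j(a)=\sum_{v,\ell=1}^n|a(v)||a(\ell)|K_j(|v-\ell|),\qquad \overline{\mathcal E}_j(a)=2^j\|a\|_2^2+\overline K_j\|a\|_1^2 .$$
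For any such sequence $\mathcal G=(\mathcal G_j)$, set
$$r_j(\mathcal G)=\min_{a\in\mathbb R^n}\left\{2^{-2js}|Wa-e_q|^2+2^{2j\delta}\mathcal G_j(a)\right\},\qquad r(\mathcal G)=\max_{j\ge0}r_j(\mathcal G),\tag{6}$$
where $s$ is the smoothness index below. Note that $0<r_j(\mathcal G)\le2^{-2js}$.

## 3 Wavelets and Besov balls

**Wavelet basis.** Let $\phi,\psi$ be real Meyer wavelets (Meyer 1992). For $k\in\mathbb Z$, put $\psi_{0,k}=\phi(\cdot-k)$ and $\psi_{j,k}=2^{(j-1)/2}\psi(2^{j-1}\cdot-k)$ for $j\ge1$. These functions form an orthonormal basis of $\mathbb L^2(\mathbb R)$, and $\mathcal F\psi_{j,k}(t)=0$ for $|t|>2^j\,4\pi/3$.

**Besov balls.** For $s,M>0$, the ball $B^s_{2,\infty}(M)$ consists of the functions $h$ whose coefficients $\beta_{j,k}(h)=\int h\psi_{j,k}$ satisfy
$$\sum_k\beta_{j,k}(h)^2\le M^22^{-2js},\qquad j\ge0.$$
It contains a ball of the Sobolev space $H^s(\mathbb R)$.

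We assume that $f_1,\dots,f_m\in B^s_{2,\infty}(M)$. The minimax risk is
$$R_n(w)=\inf_{\widetilde f}\ \sup\ \mathbb E\|\widetilde f-f_q\|_2^2,$$
where the supremum runs over these densities and over all joint laws in (1) that satisfy (3).

## 4 Linear estimator

Let $a_j$ be a minimizer in (6) for $\mathcal G=\mathcal E$, and let $j_*$ be the first integer $j\ge0$ with $2^{-2js}\le r(\mathcal E)$. Our estimator is
$$\widehat f=\sum_{j=0}^{j_*}\sum_{k\in\mathbb Z}\widehat\beta_{j,k}\psi_{j,k},\qquad \widehat\beta_{j,k}=\frac1{2\pi}\sum_{v=1}^na_j(v)\int\frac{\overline{\mathcal F\psi_{j,k}(t)}}{G(t)}e^{-itY_v}dt.\tag{7}$$
Unlike the least squares coefficients, the $a_j$ depend on the resolution level and on the positions of the observations. The construction uses $s$ and $(b_u)$, so it is not adaptive.

## 5 Upper and lower bounds

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $m,s,M,C_0$ and $g$, and also on $\theta,\alpha$ when these appear. In Theorems 1–3 they do not depend on $n$, on the weights or on $(b_u)$.

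**Theorem 1** *Consider (1) with (3) and (4). If $f_1,\dots,f_m\in B^s_{2,\infty}(M)$, then*
$$\mathbb E\|\widehat f-f_q\|_2^2\le C\,r(\mathcal E).$$

**Theorem 2** *Under (4) and (5), $R_n(w)\ge c\,r(\mathcal E)$. Hence $R_n(w)\asymp r(\mathcal E)$.*

Three consequences help to interpret this quantity.

- Suppose that $w(v)=e_q$ on a nonempty set $A$ and $w_q(v)=0$ elsewhere. Then $r_j(\mathcal E)=(2^{2js}+2^{-2j\delta}\operatorname{Cap}_jA)^{-1}$, where $1/\operatorname{Cap}_jA$ is the least energy $\mathcal E_j$ of a probability on $A$. The information is thus measured by a capacity of $A$.
- Since $\mathcal E_j\le8^j\mathcal E_0$, we have $r_0(\mathcal E)\le r(\mathcal E)\le r_0(\mathcal E)^{2s/(2s+2\delta+3)}$. So $R_n(w)\to0$ if and only if there are coefficients with $Wa\to e_q$ and $\sum_{v,\ell}|a(v)||a(\ell)|b_{|v-\ell|}\to0$.
- We have $\mathcal E_j(a)\le2\cdot8^j\|a\|_2^2\sum_ub_u$. When $\sum_ub_u=O(n^\theta)$, the least squares coefficients therefore give $r(\mathcal E)=O\big((\rho_n/n^{1-\theta})^{2s/(2s+2\delta+3)}\big)$. This improves the exponent in (2), but Corollary 1 shows that it can still be far from the minimax risk.

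For a permutation $\sigma$ of $\{1,\dots,n\}$, write $w^\sigma(v)=w(\sigma(v))$.

**Theorem 3** *Under (4) and (5),*
$$c\,r(\overline{\mathcal E})\le\min_\sigma R_n(w^\sigma)\le\frac1{n!}\sum_\sigma R_n(w^\sigma)\le C\,r(\overline{\mathcal E}).$$

Shuffling requires no knowledge of $q$, $s$, $g$ or $(b_u)$. It is optimal up to a constant even though the joint law may be chosen after the order is known.

The first order conditions show that the minimizers for $\overline{\mathcal E}$ have the form
$$a(v)=\operatorname{sign}\langle w(v),y\rangle\,\big(|\langle w(v),y\rangle|-t\big)_+,\qquad y\in\mathbb R^m,\ t\ge0.$$
Least squares coefficients have this form with $t=0$, whereas a positive threshold can discard observations. The penalty $\overline{\mathcal E}_j$ combines the criterion of Maiboroda (1996) with the $\ell^1$ criterion of Elfving (1952), in the manner of the elastic net of Zou and Hastie (2005).

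The next result shows how large these effects can be.

**Corollary 1** *Assume (4) and (5). Let $m=2$, $q=1$, $n$ be even, and $b_u=(1+u)^{\theta-1}$ with $\theta\in(0,1)$. Suppose that $w_1(v)$ is nonincreasing in $v$ and vanishes for $v>n/2$.*

*(i) In this order,*
$$R_n(w)\asymp\Big(1+\sum_{v=1}^n w_1(v)^2v^{-\theta}\Big)^{-2s/(2s+2\delta+3)}.$$

*(ii) If $w_1(v)=v^{-\alpha}$ for $v\le n/2$, with $\alpha\in(0,1/2)$, then*
$$\min_\sigma R_n(w^\sigma)\asymp n^{-2s(1-\theta)(1-2\alpha)/(2s+2\delta+3-4\alpha)}.$$

*(iii) For the weights in (ii) and large $n$, the estimator (7) built with the least squares coefficients has maximal MISE at least $c\,n^{2\alpha+\theta-1}$, for every order and every $j_*\ge0$.*

Take $(1-\theta)/2<\alpha<1/2$. In decreasing order, no estimator is uniformly consistent. With least squares coefficients, (7) fails in every order. With a random order and the coefficients of Section 4, it converges at a polynomial rate.

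The lower bounds concern the class defined in Sections 2 and 3. As in Chesneau (2010b), the errors need not be independent across $v$. Unlike that paper, we bound the covariances instead of prescribing them, and we do not require compact supports. We claim no lower bound for smaller classes.

## 6 Proofs

When a level $j$ is fixed, we write $T=2^j$. We often use $2\Phi(x)\le\Phi(2x)\le8\Phi(x)$.

For $i\ge0$, let $n_i=\#\{u:b_u\ge8^{-i}\}$ and let $L_i$ be the power of two in $(n_i/2,n_i]$. Cut $\{1,\dots,n\}$ into consecutive intervals of length $L_i$, the last one possibly shorter. These are the *blocks of level $i$*. Blocks of different levels are regarded as distinct, even if they coincide as sets. Each block lies in one block of the next level, its *parent*.

Let $B_i(v)$ be the block of level $i$ containing $v$. For a block $B$ of level $i$, put $\kappa_B=\kappa_i=\Phi(2^{j-i})$ and $|a|(B)=\sum_{v\in B}|a(v)|$. Define
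$$\mathcal T_j(a)=\sum_B\kappa_B\,|a|(B)^2 .$$
The following comparison with an energy on a tree is of a standard type; see Pemantle and Peres (1995).

**Lemma 1** *If $B_i(v)=B_i(\ell)$, then $b_{|v-\ell|}\ge8^{-i}$. Moreover, $\mathcal T_j/2\le\mathcal E_j\le40\,\mathcal T_j$.*

**Proof of Lemma 1.** The first claim follows from $|v-\ell|<n_i$ and the monotonicity of $b$.

If $b_u>0$, let $i(u)$ be the first $i$ with $b_u\ge8^{-i}$. Then $\kappa_{i(u)}\le K_j(u)\le8\kappa_{i(u)}$. Two indices at distance $u$ share blocks only at levels $i\ge i(u)$, and $\sum_{i\ge i(u)}\kappa_i\le2K_j(u)$. If $b_u=0$, they share no block. Hence $\mathcal T_j\le2\mathcal E_j$.

Conversely, $K_j(u)\le8\sum_i\kappa_i\mathbf 1_{u<2L_i}$. If $|v-\ell|<2L_i$, the blocks $B_i(v)$ and $B_i(\ell)$ are at most two places apart. Therefore
$$\sum_{|v-\ell|<2L_i}|a(v)||a(\ell)|\le5\sum_{B\text{ of level }i}|a|(B)^2,$$
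which gives $\mathcal E_j\le40\,\mathcal T_j$. □

**Lemma 2** *If each $\mathcal G_j^{1/2}$ is a norm and $\mathcal G_j\le\mathcal G_{j+1}$, then $\sum_jr_j(\mathcal G)\le C\,r(\mathcal G)$. This applies to $\mathcal T$ and $\overline{\mathcal E}$. By Lemma 1, the conclusion also holds for $\mathcal E$.*

**Proof of Lemma 2.** Write $r=r(\mathcal G)$ and $\|a\|_{(j)}=2^{j\delta}\mathcal G_j(a)^{1/2}$. Let $a_j$ be a minimizer at level $j$, and put $y_j=Wa_j-e_q$. Then $\|a_j\|_{(j)}\le\sqrt r$ and $|y_j|\le2^{js}\sqrt r$.

Fix an integer $D\ge1$ and levels $D\le j_0<\dots<j_m$ with gaps at least $2D$. The $m+1$ vectors $d_l=y_{j_l+D}-y_{j_l-D}$ are linearly dependent. Dividing a linear relation by its largest coefficient gives an index $i$ such that $d_i=\sum_{l\ne i}c_ld_l$ with $|c_l|\le1$. Set
$$a=a_{j_i+D}-\sum_{l>i}c_l(a_{j_l+D}-a_{j_l-D}),\qquad\text{so that}\qquad Wa-e_q=y_{j_i-D}+\sum_{l<i}c_ld_l .$$
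The first expression involves only levels at least $j_i+D$, and the second only levels at most $j_i-D$. Hence
$$\|a\|_{(j_i)}\le(2m+1)2^{-D}\sqrt r,\qquad 2^{-j_is}|Wa-e_q|\le(2m+1)2^{-Ds}\sqrt r.$$
It follows that $r_{j_i}(\mathcal G)\le2(2m+1)^24^{-D\min(s,1)}r$.

Any set of more than $(2m+1)D$ levels contains a family $j_0,\dots,j_m$ as above. So at most $(2m+1)D$ of the $r_j(\mathcal G)$ exceed this bound. Their decreasing rearrangement thus decays geometrically, and the claim follows. □

**Lemma 3** *Fix $j$. There are a vector $\mathbf x\in\mathbb R^m$ and numbers $\lambda_B\ge0$ such that, with $\Lambda(v)=\sum_i\lambda_{B_i(v)}$,*
$$x_q^2=r_j(\mathcal T),\qquad|\mathbf x|\le T^{-s},\qquad\sum_B\frac{\lambda_B^2}{\kappa_B}\le1,\qquad T^{-\delta}|\langle w(v),\mathbf x\rangle|\le\Lambda(v)\le\frac1T .$$

**Proof of Lemma 3.** Let $a$ attain $r=r_j(\mathcal T)$ and put $y=T^{-2s}(e_q-Wa)$. Changing $a(v)$ by $\pm t$ increases $|a|(B)$ by at most $t$, and only if $v\in B$. Letting $t\downarrow0$, we get
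$$|\langle w(v),y\rangle|\le T^{2\delta}\sum_{B\ni v}\kappa_B|a|(B).$$
Differentiating along the ray through $a$ gives $\langle y,Wa\rangle=T^{2\delta}\mathcal T_j(a)$. Hence $y_q=\langle y,e_q-Wa\rangle+\langle y,Wa\rangle=r$. Also $|y|^2\le T^{-2s}r$. Thus
$$\mathbf x=y/\sqrt r,\qquad\lambda_B=T^\delta\kappa_B|a|(B)/\sqrt r$$
have all the required properties, except perhaps $\Lambda\le1/T$.

The sum $\Lambda_i(v)=\sum_{i'\ge i}\lambda_{B_{i'}(v)}$ depends only on $B_i(v)$. Replace $\lambda_{B_i(v)}$ by $\min(\Lambda_i(v),1/T)-\min(\Lambda_{i+1}(v),1/T)$. No $\lambda_B$ increases, and $\Lambda$ becomes $\min(\Lambda,1/T)$. The lower bound on $\Lambda$ survives because $T^{-\delta}|\langle w(v),\mathbf x\rangle|\le T^{-s-\delta}\le1/T$. □

**Proposition 1** *Under the assumptions of Theorem 1, for every $j\ge0$,*
$$\sum_k\mathbb E\big(\widehat\beta_{j,k}-\beta_{j,k}(f_q)\big)^2\le C\,r_j(\mathcal E).$$

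**Proof of Proposition 1.** Write $a=a_j$. Plancherel's theorem gives $\mathbb E\widehat\beta_{j,k}=\sum_d(Wa)_d\,\beta_{j,k}(f_d)$. The squared biases therefore sum to at most $mM^2T^{-2s}|Wa-e_q|^2$.

Let $Z(t)=\sum_va(v)(e^{-itY_v}-\mathbb Ee^{-itY_v})$. By Bessel's inequality, (4) and the support of $\mathcal F\psi_{j,k}$,
$$\sum_k\operatorname{Var}\widehat\beta_{j,k}\le CT^{2\delta}\int\mathbb E|Z(t)|^2e^{-t^2/(2T^2)}dt=2\pi CT^{2\delta}\sum_{v,\ell}a(v)a(\ell)D_T(v,\ell).$$
Here
$$D_T(v,\ell)=\mathbb E\varphi_T(Y_v-Y_\ell)-\mathbb E\varphi_T(Y_v-Y'_\ell),\tag{8}$$
where $\varphi_T$ is the $\mathcal N(0,T^{-2})$ density and $Y'$ is an independent copy of $Y$. It suffices to prove that $|D_T(v,\ell)|\le CK_j(|v-\ell|)$.

The density of $Y_v-Y_\ell'$ is bounded by $\max_d\|f_d\|_2^2\le C$. So the last term of (8) is at most $C$, for every $T>0$. This settles the case $v=\ell$, where $K_j(0)=T$.

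Let $v\ne\ell$ and $b=b_{|v-\ell|}$. The inequality of Newman (1980) for positive quadrant dependent pairs states that
$$\big|\mathbb Ee^{-it(Y_v-Y_\ell)}-\mathbb Ee^{-itY_v}\,\mathbb Ee^{itY_\ell}\big|\le t^2\operatorname{Cov}(Y_v,Y_\ell).$$
Integration gives $|D_T(v,\ell)|\le CT^3b$ for every $T>0$. This suffices if $T^3b\le1$. Otherwise put $S=b^{-1/3}<T$. Since $\varphi_T\le(T/S)\varphi_S$,
$$\mathbb E\varphi_T(Y_v-Y_\ell)\le\frac TS\big(C+|D_S(v,\ell)|\big)\le CTb^{1/3}.$$
Both expectations in (8) then lie in $[0,CTb^{1/3}]$, as required. □

Cube roots of covariances arise for a similar reason in Bagai and Prakasa Rao (1991).

We now construct the least favourable laws. Fix a nonzero function $\zeta\in\mathcal C^\infty$, supported in $(0,1)$, with $0\le\zeta\le1$ and $|\zeta'|\le1$. For $\omega\in\{-1,1\}^T$, put
$$\Delta_\omega(y)=\sum_{k=0}^{T-1}\omega_k\zeta'(Ty-k),\qquad p_*=\tfrac23\mathbf 1_{[0,1]}+\tfrac16\mathbf 1_{[-1,0)\cup(1,2]} .$$

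**Proposition 2** *There is a constant $\eta\in(0,1/8]$ with the following property. Let $\lambda_B\ge0$ satisfy $\sum_B\lambda_B^2/\kappa_B\le\eta^2$ and $\Lambda(v)=\sum_i\lambda_{B_i(v)}\le\eta/T$ for all $v$. Then there are laws $Q_\omega$ of a vector $(U_1,\dots,U_n)$ such that:*

*(a) $U_v$ has density $p_*+\Lambda(v)\Delta_\omega/3$;*

*(b) the vector is PPQD, and $\operatorname{Cov}(U_v,U_\ell)\le b_{|v-\ell|}$ for $v\neq\ell$;*

*(c) the Kullback divergence of $Q_\omega$ from $Q_{\omega'}$ is at most $1/4$ if $\omega$ and $\omega'$ differ in one coordinate.*

**Proof of Proposition 2.** We build three independent vectors $U^{(1)},U^{(2)},U^{(3)}$ and then mix them. For a given pair $v\ne\ell$, let $H^{(1)},H^{(2)},H^{(3)}$ be the corresponding functions in (3). Let $i_0\le\infty$ be the first level at which $v$ and $\ell$ share a block. In this proof, $C$ does not depend on $\eta$.

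*Step 1: the levels $i>j$.* Here $\kappa_i=8^{j-i}$, so $\sum_{i>j}\sqrt{\kappa_i}<1$. Take independent signs $\xi_{B,k}$ with means $\omega_k\lambda_B/\sqrt{\kappa_B}\in[-\eta,\eta]$. Given these signs, draw the $U_v^{(1)}$ independently from the densities
$$1+\sum_{i>j}\sqrt{\kappa_i}\sum_k\xi_{B_i(v),k}\,\zeta'(Ty-k),\qquad y\in[0,1].$$
Then $U_v^{(1)}$ has density $1+\sum_{i>j}\lambda_{B_i(v)}\Delta_\omega$ on $[0,1]$, and
$$H^{(1)}(x,y)=T^{-2}\sum_{i>j,\ i\ge i_0}\kappa_i\sum_k\operatorname{Var}(\xi_{B_i(v),k})\,\zeta(Tx-k)\zeta(Ty-k).$$
In particular,
$$H^{(1)}\ge0,\qquad\iint H^{(1)}\le2\cdot8^{-i_0}.\tag{9}$$

*Step 2: the levels $i\le j$.* We use knock-out tournaments. (Dathathri et al. (2024) also tilt a law by a tournament, for an unrelated purpose.) For $B=B_i(v)$, put
$$p_B=1+\sum_{i'=i}^j\lambda_{B_{i'}(v)}\Delta_\omega\in[1/2,3/2].$$
For each dyadic interval $I\subset[0,1)$ of length $2^{-i}$, we construct a point $Z_{B,I}$ with density $2^ip_B$ on $I$.

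At level $j$, all these points are drawn independently. Now let $B$ have level $i<j$ and parent $B'$, and let $I',I''$ be the halves of $I$. The points $z'=Z_{B',I'}$ and $z''=Z_{B',I''}$ play a match, decided by fresh randomness. The point $z'$ wins with probability
$$\frac12+\frac{\lambda_B}2\left(\frac{\Delta_\omega(z')}{p_{B'}(z')}-\frac{\Delta_\omega(z'')}{p_{B'}(z'')}\right)\in\left[\frac12-2\lambda_B,\ \frac12+2\lambda_B\right].\tag{10}$$
The winner is $Z_{B,I}$.

The points of one block are independent, since they use randomness attached to disjoint intervals. As $\int_{I''}\Delta_\omega=0$, the second ratio in (10) has mean zero. On $I'$, the winner therefore has density $2^i(p_{B'}+\lambda_B\Delta_\omega)=2^ip_B$. The same holds on $I''$, which completes the induction.

Set $U_v^{(2)}=Z_{B_0(v),[0,1)}$. Its density is $1+\sum_{i\le j}\lambda_{B_i(v)}\Delta_\omega$ on $[0,1)$.

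*Step 3: the dependence created by the tournaments.* We claim that
$$H^{(2)}\ge-C\eta\,8^{-i_0}\mathbf 1_{[0,1]^2},\qquad\iint H^{(2)}\le(1+C\eta)8^{-i_0}.\tag{11}$$
The function $H^{(2)}$ vanishes outside $[0,1]^2$, and it vanishes everywhere if $i_0>j$. So let $N=2^{i_0}\le T$, and let $z=(z_1,\dots,z_N)$ be the points of the common block of level $i_0$.

Given $z$, the variables $U_v^{(2)}$ and $U_\ell^{(2)}$ are independent. Let $\mu_t(z)$ be the conditional probability that $U_v^{(2)}=z_t$. Then $\mathbb P(U_v^{(2)}\le x\mid z)=A(x)+E_v(x)$, where
$$A(x)=\frac1N\sum_t\mathbf 1_{z_t\le x},\qquad E_v(x)=\sum_t\Big(\mu_t(z)-\frac1N\Big)\mathbf 1_{z_t\le x}.$$
Consequently $H^{(2)}(x,y)=\operatorname{Cov}\big(A(x)+E_v(x),A(y)+E_\ell(y)\big)$.

To become $U_v^{(2)}$, the point $z_t$ must win $i_0$ successive matches. Their parameters $\lambda_{(1)},\dots,\lambda_{(i_0)}$ have sum at most $\eta/T\le\eta/N$. By (10),
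$$|\mu_t(z)-1/N|\le C\eta N^{-2}.\tag{12}$$

Next, move $z_t$ within its interval to obtain $\widetilde z$, and couple the two tournaments as follows. Matches off the path from $t$ to the final are identical in both runs. At each match on this path we use one uniform variable for both runs. The contestant arriving along the path wins when this variable is below its winning probability.

Let $e_h$ be the probability that index $t$ wins the $h$-th match on the path in both runs. Let $d_h$ be the probability that the two winners of that match have different indices. Then $e_0=1$, $d_0=0$, and
$$e_h\le(\tfrac12+2\lambda_{(h)})e_{h-1},\qquad d_h\le(\tfrac12+2\lambda_{(h)})d_{h-1}+4\lambda_{(h)}e_{h-1}.$$
Indeed, an existing disagreement disappears if the uniform variable exceeds $\frac12+2\lambda_{(h)}$, because the common opponent then wins in both runs. A new disagreement requires that $t$ play in both runs, and it then has probability at most $4\lambda_{(h)}$. It follows that
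$$\sum_{t'}|\mu_{t'}(z)-\mu_{t'}(\widetilde z)|\le2d_{i_0}\le16\Big(\sum_h\lambda_{(h)}\Big)\prod_h(\tfrac12+2\lambda_{(h)})\le C\eta N^{-2}.$$

Together with (12), this shows that changing one $z_t$ changes $E_v(x)$ by at most $C\eta N^{-2}$. The variance of a function of independent variables is at most the sum of the squares of such bounds (Boucheron et al. 2013, Corollary 3.2). Hence $\operatorname{Var}E_v(x)\le C\eta^2N^{-3}$, and likewise for $\ell$.

The variable $A(x)$ depends only on the point in the interval containing $x$, and it varies by at most $1/N$. The conditional mean of $E_\ell(y)$ given that point varies by at most $C\eta N^{-2}$. So $|\operatorname{Cov}(A(x),E_\ell(y))|\le C\eta N^{-3}$, and the other cross term obeys the same bound. Finally, $\operatorname{Cov}(A(x),A(y))$ lies in $[0,N^{-2}]$ and vanishes unless $x$ and $y$ belong to the same interval. Since $N^{-3}=8^{-i_0}$, (11) follows.

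*Step 4: restoring quadrant dependence.* Attach independent fair signs $\xi_B$ to all blocks, and put
$$S_v=\tfrac12\sum_{i\ge0}8^{-i/2}\xi_{B_i(v)}\in(-1,1).$$
Given these signs, draw the $U_v^{(3)}$ independently: uniformly on $[1,2]$ with probability $(1+S_v)/2$, and uniformly on $[-1,0]$ otherwise. Then
$$H^{(3)}(x,y)=\tfrac1{16}\,\tau(x)\tau(y)\sum_{i\ge i_0}8^{-i},\qquad\tau(x)=\min(1,x+1,2-x)_+ .$$
Thus
$$H^{(3)}\ge\tfrac1{16}8^{-i_0}\mathbf 1_{[0,1]^2},\qquad\iint H^{(3)}\le8^{-i_0}.\tag{13}$$

Independently for each $v$, choose $U_v$ uniformly among $U_v^{(1)},U_v^{(2)},U_v^{(3)}$. This gives (a). The function $H$ of $(U_v,U_\ell)$ is $(H^{(1)}+H^{(2)}+H^{(3)})/9$. For small $\eta$, (9), (11) and (13) show that it is nonnegative, with integral at most $8^{-i_0}$. Lemma 1 then gives (b).

*Step 5: the divergence.* Suppose that $\omega$ and $\omega'$ differ only at $k$, and put $I_k=[k/T,(k+1)/T)$. Apply the chain rule to all the variables of the construction, bounding each conditional Kullback divergence by the $\chi^2$ divergence. There are three kinds of nonzero terms.

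- At a level $i>j$, the sign $\xi_{B,k}$ contributes at most $C\lambda_B^2/\kappa_B$.
- At level $j$, the point $Z_{B,I_k}$ contributes at most $C\lambda_B^2$, and $\kappa_B=1$.
- At a level $i<j$, the probability (10) lies in $[1/4,3/4]$ and changes by at most $4\lambda_B$. It changes only if a contestant lies in $I_k$. For each $B$, this can happen in just one match, where it has probability $2^{i+1}/T=2/\kappa_B$. The contribution is again at most $C\lambda_B^2/\kappa_B$.

The total is at most $C\eta^2$. Passing to $(U_1,\dots,U_n)$ cannot increase the divergence, so (c) holds for small $\eta$. □

**Proof of Theorem 1.** By orthonormality, Proposition 1, Lemma 2 and the choice of $j_*$,
$$\mathbb E\|\widehat f-f_q\|_2^2\le C\sum_{j\le j_*}r_j(\mathcal E)+M^2\sum_{j>j_*}2^{-2js}\le C\,r(\mathcal E).\qquad\square$$

**Proof of Theorem 2.** Fix $j$, and take $\mathbf x$, $\lambda_B$ and $\Lambda$ from Lemma 3. By Lemma 1, it suffices to show that $R_n(w)\ge c\,x_q^2$.

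*The components.* Define real functions $\chi$ and $u_\omega$ by
$$\mathcal F\chi(t)=\frac{it\,\mathcal F\zeta(t)}{T^\delta G(Tt)},\qquad u_\omega(y)=\sum_{k=0}^{T-1}\omega_k\chi(Ty-k).$$
By (4) and (5), the $l$-th derivative of $T^{-\delta}/G(Tt)$ is bounded by $C(T^{-1}+|t|)^{\delta-l}$ for $l\le4$. We use $\delta\ge1$, the factor $t$ and the rapid decay of $\mathcal F\zeta$ and its derivatives. They show that $\mathcal F\chi$ and its second derivative have $\mathbb L^1$ norms at most $C$, and that its fourth derivative has $\mathbb L^1$ norm at most $CT^3$. Hence
$$|\chi(y)|\le C\min\{(1+y^2)^{-1},\,T^3y^{-4}\}.$$
Sum the first bound over $k$ when $|y|\le2$, and the second when $|y|>2$. This gives $|u_\omega(y)|\le C(1+y^2)^{-2}$. Moreover,
$$u_\omega*g=T^{-\delta}\Delta_\omega,\qquad\int u_\omega=0,\qquad\|u_\omega\|_{H^s}\le CT^{-\delta}\|\Delta_\omega\|_{H^{s+\delta}}\le CT^s .$$

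Let $f_0$ be a density proportional to $(1+y^2/L^2)^{-2}$, with $L$ so large that $f_0\in B^s_{2,\infty}(M/2)$. The density $p_0=f_0*g$ is continuous and positive. Set
$$f_{d,\omega}=f_0+\frac{\gamma\eta}3\,x_d\,u_\omega,\qquad d=1,\dots,m.$$
For a small enough constant $\gamma\in(0,1/2]$, these are densities in $B^s_{2,\infty}(M)$ with finite variance, and we also have $\gamma p_*\le p_0$ and $\gamma^2\le C_0$.

Let $d_H$ be the Hamming distance, and put $D=\Delta_\omega-\Delta_{\omega'}$. Disjointness of supports gives $\|D\|_2^2\asymp d_H(\omega,\omega')/T$ and $\|D'\|_2\asymp T\|D\|_2$. By Jensen's inequality, $\int|t|^{2\delta}|\mathcal FD(t)|^2dt\ge cT^{2\delta}\|D\|_2^2$. With (5) for $l=0$, this yields
$$\|f_{q,\omega}-f_{q,\omega'}\|_2^2\ge c\,x_q^2\,d_H(\omega,\omega')/T.\tag{14}$$

*The joint law.* Apply Proposition 2 to the numbers $\eta\lambda_B$, and take independent vectors $U^+\sim Q_\omega$ and $U^-\sim Q_{-\omega}$. Put
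$$\nu_v=T^{-\delta}\langle w(v),\mathbf x\rangle,\qquad\gamma_v=\gamma|\nu_v|/\Lambda(v)\le\gamma,$$
with $\gamma_v=0$ if $\nu_v=0$. Independently for each $v$, with probability $\gamma_v$ let $Y_v$ be $U_v^+$ or $U_v^-$ according to the sign of $\nu_v$. Otherwise draw $Y_v$ independently from $(p_0-\gamma_vp_*)/(1-\gamma_v)$. The density of $Y_v$ is
$$p_0+\frac{\gamma\eta}3\nu_v\Delta_\omega=\Big(\sum_dw_d(v)f_{d,\omega}\Big)*g .$$
Drawing $(X_v,\epsilon_v)$ from its required conditional law given the sum $Y_v$ realizes (1).

If $\nu_v\nu_\ell>0$, the function $H_{v,\ell}$ equals $\gamma_v\gamma_\ell$ times that of the relevant vector $U^\pm$. Otherwise it is zero. So (3) holds. The passage from $(U^+,U^-)$ to $Y$ does not depend on $\omega$. Hence the laws of $Y$ at neighbouring $\omega$ have Kullback divergence at most $1/2$.

*Conclusion.* Under this last condition, Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that $\max_\omega\mathbb E_\omega d_H(\widehat\omega,\omega)\ge T/4$ for every estimator $\widehat\omega$. Given $\widetilde f$, choose $\widehat\omega$ so that $f_{q,\widehat\omega}$ is nearest to $\widetilde f$. Then $\|f_{q,\widehat\omega}-f_{q,\omega}\|_2\le2\|\widetilde f-f_{q,\omega}\|_2$, and (14) gives $R_n(w)\ge c\,x_q^2$. □

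**Proof of Theorem 3.** Since $K_j$ is nonincreasing, $K_j(u)=\sum_{L=1}^nc_L\mathbf 1_{u<L}$ with $c_L\ge0$ and $\sum_Lc_LL=n\overline K_j$. Cut the indices into $\lceil n/L\rceil\le2n/L$ intervals of length at most $L$. The Cauchy–Schwarz inequality gives
$$\sum_{|v-\ell|<L}|a(v)||a(\ell)|\ge\frac L{2n}\|a\|_1^2 .$$
Considering also the diagonal terms alone, we obtain
$$\mathcal E_j(a)\ge\max\big\{\overline K_j\|a\|_1^2/2,\ T\|a\|_2^2\big\}\ge\overline{\mathcal E}_j(a)/3.\tag{15}$$
As $r(\overline{\mathcal E})$ does not depend on the order, Theorem 2 gives the first inequality.

Under a uniform permutation, two distinct indices land at distance $u\ge1$ with probability $2(n-u)/(n(n-1))\le2/n$. So the average of $\mathcal E_j(a\circ\sigma)$ is at most $2\overline{\mathcal E}_j(a)$. Permuting $a$ and $w$ together leaves $Wa$ unchanged. Hence the average of $r_j(\mathcal E)$ over the designs $w^\sigma$ is at most $2r_j(\overline{\mathcal E})$. By Theorem 1 and Lemma 2,
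$$\frac1{n!}\sum_\sigma R_n(w^\sigma)\le C\sum_jr_j(\overline{\mathcal E})\le C\,r(\overline{\mathcal E}).\qquad\square$$

**Proof of Corollary 1.** We begin with two reductions.

For upper bounds, let $a\ge0$ be supported on $\{v\le n/2\}$ with $\sum_va(v)w_1(v)=1$. Complete it by equal coefficients on $\{v>n/2\}$ with sum $1-\|a\|_1$. The completed vector solves $Wa=e_1$. The added entries have modulus at most $2\|a\|_1/n$, so both energies of the added part are at most $C\overline K_j\|a\|_1^2$. By (15) and Lemma 1, completion multiplies $\mathcal E_j$ and $\overline{\mathcal E}_j$ by at most a constant.

For lower bounds, note that the first term in (6) is at least $T^{-2s}/4$ unless $\sum_v|a(v)|w_1(v)\ge1/2$.

(i) Put $N=1+\sum_vw_1(v)^2v^{-\theta}$. It suffices to prove that
$$r_j(\mathcal E)\asymp\min(T^{-2s},T^{2\delta+3}/N).\tag{16}$$
The upper bound is clear if $N\le2$. Otherwise take $a(v)=w_1(v)v^{-\theta}/(N-1)$, and let $\beta=(1+\theta)/2$. Splitting the sum at $v/2$ and $2v$ gives $\sum_\ell b_{|v-\ell|}(v/\ell)^\beta\le Cv^\theta$. Since $2a(v)a(\ell)\le a(v)^2(v/\ell)^\beta+a(\ell)^2(\ell/v)^\beta$, we get
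$$\mathcal E_j(a)\le CT^3\sum_va(v)^2v^\theta\le CT^3/N.$$

Conversely, for any $a$, put $A_i=\sum_{2^i\le v<2^{i+1}}|a(v)|$ and $t_i=T2^{-i(1-\theta)/3}$, for $2^i\le n$. Then $\mathcal E_j(a)\ge\sum_iA_i^2\Phi(t_i)$. By monotonicity of $w_1$ and the Cauchy–Schwarz inequality,
$$\Big(\sum_v|a(v)|w_1(v)\Big)^2\le\mathcal E_j(a)\sum_i\frac{w_1(2^i)^2}{\Phi(t_i)}\le C\,\mathcal E_j(a)\,(1+N/T^3).$$
In the last step, the terms with $t_i\ge1$ are dominated by a bounded geometric sum. The others sum to at most $T^{-3}\sum_iw_1(2^i)^22^{i(1-\theta)}\le CN/T^3$. This proves (16).

(ii) Put $L=T/\overline K_j\in[1,n]$, so that $\overline{\mathcal E}_j(a)=T(\|a\|_2^2+\|a\|_1^2/L)$. Equal coefficients on $\{v\le\lceil L/2\rceil\}$, normalized as above, give $\overline{\mathcal E}_j(a)\le CTL^{2\alpha-1}$. Conversely, splitting at $L$ shows that every $a$ satisfies
$$\sum_v|a(v)|w_1(v)\le CL^{1/2-\alpha}\|a\|_2+L^{-\alpha}\|a\|_1\le C\big(L^{1-2\alpha}\,\overline{\mathcal E}_j(a)/T\big)^{1/2}.$$
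Hence $r_j(\overline{\mathcal E})\asymp\min(T^{-2s},T^{2\delta+1}L^{2\alpha-1})$.

Next, $1\le K_j(u)/K_j(n-1)\le(n/(1+u))^{1-\theta}$. Thus $\overline K_j\asymp K_j(n-1)$, and $L\asymp\max(n^{1-\theta}T^{-2},n^{(1-\theta)/3})$. The two terms of the minimum balance when
$$T^{2s+2\delta+3-4\alpha}\asymp n^{(1-\theta)(1-2\alpha)},$$
a value for which $T^3\le Cn^{1-\theta}$. Theorem 3 gives the result.

(iii) Let $\bar w\asymp n^{-\alpha}$ be the mean of $w_1$, and let $V=\sum_v(w_1(v)-\bar w)^2\le Cn^{1-2\alpha}$. The least squares coefficients are
$$a(v)=\frac1n+\frac{(1-\bar w)(w_1(v)-\bar w)}V.$$
For large $n$, their sum over $A=\{v:w_1(v)=0\}$ is at most $-cn^\alpha$.

Take $f_1=f_2=f_0$, and let $Y$ have density $p_0$. Write $\widehat\beta_{0,0}=\sum_va(v)h(Y_v)$. The function $h$ is bounded, continuous and nonconstant. Since $p_0>0$, there is a $t$ with $\operatorname{Cov}(h(Y),\mathbf 1_{Y>t})\neq0$.

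Given one fair sign $\xi$, draw the observations independently, from $p_0$ outside $A$ and from
$$p_0(y)\Big(1+c'\sqrt{b_{n-1}}\;\xi\,\big(\mathbf 1_{y>t}-\mathbb P(Y>t)\big)\Big)$$
on $A$. All the marginal densities equal $p_0$. Within $A$, the function $H_{v,\ell}(x,y)$ equals $c'^2b_{n-1}\Gamma(x)\Gamma(y)$, where $\Gamma(x)=\operatorname{Cov}(\mathbf 1_{Y>x},\mathbf 1_{Y>t})\ge0$. Other pairs are independent. So (3) holds in every order if the constant $c'$ is small. The MISE is at least
$$\operatorname{Var}\,\mathbb E(\widehat\beta_{0,0}\mid\xi)\ge c\,b_{n-1}n^{2\alpha}=c\,n^{2\alpha+\theta-1}.\qquad\square$$
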